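# THE SHARP ENLARGEMENT THRESHOLD FOR PASSING FROM VARIABLE TO FIXED ORDER WITH WELL-BASED CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variable orders on a Banach space whose cones have uniformly bounded bases in one hyperplane and are enlarged by thickening these bases by $\varepsilon$ inside it. Under a Lipschitz condition, a local nondominated point for the enlarged order is known to be an approximate Pareto minimum for the lower limit of the cones. For every limit cone with base $B$, we find the threshold $\theta(B)$ for exact local Pareto minimality. If $\varepsilon>\theta(B)$, minimality holds for all objective maps. If $\varepsilon<\theta(B)$, it fails, with an error of linear order, for some Lipschitz objective and some Painlevé-Kuratowski continuous order. In reflexive spaces and in separable spaces, the threshold equals the inner Hausdorff measure of noncompactness $\chi(B)$. It is at least $\chi(B)/2$ in Asplund spaces, $\chi(B)/3$ in spaces not containing $\ell_1$, and $\chi(B)/5$ in all Banach spaces. Examples show that all three constants are optimal.

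**Keywords.** Cone enlargements; Fixed order; Josefson-Nissenzweig theorem; Measure of noncompactness; Variable order.

## 1. Introduction and Preliminaries

This paper determines how much a variable order with well-based cones must be enlarged for its nondominated points to be Pareto minima for the limit cone. The question comes from Durea, Florea, Maxim and Strugariu [1, Proposition 4.2 and Remark 4.3]. They consider a local nondominated point $(\bar x,\bar y)$ of a set-valued map $F$ with respect to an enlargement $K^{(4)\varepsilon}$ of an ordering map $K$. They assume that, for $x,z$ near $\bar x$,
$$F(x)\subset F(z)-L\|x-z\|e+K(z), \tag{1.1}$$
where $e\neq0$ belongs to all the cones. With $Q=\operatorname{Liminf}_{x\to\bar x}K(x)$, their conclusion is that every $\delta>0$ admits a neighborhood $U_\delta$ of $\bar x$ satisfying
$$(F(U_\delta)-\bar y+\delta e)\cap(-Q)=\emptyset. \tag{1.2}$$
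The related works [2, 3, 4] develop optimality conditions for exact, Henig proper and approximate nondominated points. To our knowledge, it has not been determined when the error $\delta e$ in (1.2) can be removed.

In Section 2 we attach a number $\theta(B)$ to the base $B$ of $Q$ and show that the passage to fixed order uses up exactly this amount of enlargement. For $\varepsilon>\theta(B)$, both the error and assumption (1.1) can be dropped. For $\varepsilon<\theta(B)$, we construct a problem on the real line which satisfies (1.1) and in which the error is unavoidable. Section 3 compares $\theta(B)$ with the inner Hausdorff measure of noncompactness $\chi(B)$. We prove that $\theta(B)\le\chi(B)\le c\,\theta(B)$, with the following constants.

| Image space | Reflexive or separable | Asplund | Not containing $\ell_1$ | Any Banach space |
|---|---|---|---|---|
| $c$ | $1$ | $2$ | $3$ | $5$ |

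These inequalities form a quantitative counterpart, for convex sets, of the Josefson-Nissenzweig theorem [5, 6]. They imply that arbitrarily small enlargements always suffice if and only if $B$ is compact. In Section 4 we construct cones for which the constants $2$, $3$ and $5$ are attained.

All spaces are real, $X$ is a normed space, and $Y$ is a Banach space of dimension at least two. We write $D_Y$ and $S_Y$ for the closed unit ball and the unit sphere, and $\operatorname{cone}C=\{\lambda y\mid\lambda\ge0,\ y\in C\}$. For $K:X\rightrightarrows Y$, a point $y$ lies in $\operatorname{Liminf}_{x\to\bar x}K(x)$ if every sequence $x_n\to\bar x$ admits $y_n\in K(x_n)$ with $y_n\to y$. Replacing "every" by "some" defines $\operatorname{Limsup}$. We call $K$ *continuous* at $\bar x$ if both limits equal $K(\bar x)$.

A point $(\bar x,\bar y)\in\operatorname{Gr}F$ is a *local nondominated point* of $F:X\rightrightarrows Y$ with respect to $K$ if
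$$(F(x)-\bar y)\cap(-K(x))\subset\{0\}\quad\text{for all }x\text{ near }\bar x.$$
When $K$ is constant, it is called a *local Pareto minimum*.

A set is *weakly precompact* if each sequence in it has a weakly Cauchy subsequence. By Rosenthal's theorem, $D_Y$ is weakly precompact exactly when $Y$ contains no isomorphic copy of $\ell_1$ (see [7]). The dual ball of an Asplund space is weak\* sequentially compact, and closed subspaces of $C(\Omega)$ are Asplund when $\Omega$ is a scattered compact space (see [8]).

## 2. Cone Enlargements and Exact Efficiency under Fixed Order

Fix $\ell\in Y^*\setminus\{0\}$, and put $A=\{y\in Y\mid\ell(y)=1\}$ and $Z=\ker\ell$. For a nonempty bounded closed convex set $C\subset A$ and $\varepsilon\ge0$, let
$$C_\varepsilon=\{a\in A\mid d(a,C)\le\varepsilon\},\qquad(\operatorname{cone}C)^{(4)\varepsilon}=\operatorname{cone}C_\varepsilon .$$
This closed convex pointed cone is the fourth type enlargement of [1, Definition 2.2]. Throughout this section, $B\subset A$ is nonempty, bounded, closed and convex, and $Q=\operatorname{cone}B$.

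**Definition 2.1.** (i) A map $K:X\rightrightarrows Y$ is *admissible at* $\bar x$ if $\operatorname{Liminf}_{x\to\bar x}K(x)=Q$ and $K(x)=\operatorname{cone}B(x)$, where the sets $B(x)\subset A$ are nonempty, closed and convex, with bounded union.

(ii) Let $\varepsilon>0$ and $\eta\ge0$. Property $(\mathrm C_{\varepsilon,\eta})$ means the following. For all $X$, all $F:X\rightrightarrows Y$, all $\bar x\in X$ and all $K$ admissible at $\bar x$, every local nondominated point $(\bar x,\bar y)$ of $F$ with respect to $K^{(4)\varepsilon}$ is a local Pareto minimum with respect to $Q^{(4)\eta}$.

Thus $(\mathrm C_{\varepsilon,0})$ is the error-free form of (1.2). It is governed by the next quantity, which is defined for any nonempty bounded closed convex subset of a Banach space.

**Definition 2.2.** For $f\in Y^*$ and $y\in Y$, put $\sigma(f)=\sup_{b\in B}f(b)$ and $h_f(y)=\sigma(f)-f(y)$. Define
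$$\theta(B)=\sup_{(f_n)\subset D_{Y^*}}\ \inf_{b\in B}\ \liminf_{n\to\infty}h_{f_n}(b).$$

This number lies in $[0,\operatorname{diam}B]$. It is invariant under translations and, by the Hahn-Banach theorem, under linear isometric embeddings.

**Proposition 2.1.** *If $\varepsilon>0$, $\eta\ge0$ and $\varepsilon-\eta>\theta(B)$, then $(\mathrm C_{\varepsilon,\eta})$ holds.*

*Proof.* Suppose that the property fails for $F$, $K$ and $(\bar x,\bar y)$. Then there are $x_n\to\bar x$, $\lambda_n>0$ and $a_n\in B_\eta$ with $\bar y-\lambda_na_n\in F(x_n)$. Nondomination gives $d(a_n,B(x_n))>\varepsilon$ for large $n$. By separation, there are $f_n\in S_{Y^*}$ such that $f_n(a_n-u)>\varepsilon$ for all $u\in B(x_n)$.

Fix $b\in B$ and choose $k_n\in K(x_n)$ with $k_n\to b$. For large $n$, the points $u_n=k_n/\ell(k_n)$ belong to $B(x_n)$, and $u_n\to b$. Since $\sigma(f_n)\ge f_n(a_n)-\eta$, we have
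$$h_{f_n}(b)\ge f_n(a_n-b)-\eta\ge\varepsilon-\eta-\|u_n-b\|.$$
Hence $\theta(B)\ge\varepsilon-\eta$, a contradiction. $\square$

Below the threshold, every cone admits a counterexample with regular data.

**Theorem 2.1.** *Let $\varepsilon>0$, $\eta\ge0$, $\varepsilon-\eta<\theta(B)$ and $e\in B$. There are $F,K:\mathbb R\rightrightarrows Y$, a Lipschitz selection $\varphi$ of $F$ with $\varphi(0)=0$, and constants $L,\beta>0$ such that:*

*(i) $K$ is admissible at $0$ and continuous on $\mathbb R$, and $e\in K(x)\subset Q=K(0)$ for all $x$;*

*(ii) $F(x)\cap(-K^{(4)\varepsilon}(x))\subset\{0\}$ for all $x$;*

*(iii) $F(x)\subset F(z)-L|x-z|e$ for all $x,z$;*

*(iv) $\operatorname{Gr}F$ is closed, and $\operatorname{cone}(F(V)+\rho e)$ is weakly closed for every $\rho>0$ and every compact neighborhood $V$ of $0$;*

*(v) $\varphi([0,\rho])+\delta e$ meets $-Q^{(4)\eta}\setminus\{0\}$ whenever $0<\rho\le1$ and $0\le\delta\le\beta\rho$.*

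*In particular, $(\mathrm C_{\varepsilon,\eta})$ fails, already for the single-valued objective $\varphi$.*

*Proof.* *Step 1: an exhaustion of the base.* Fix $r$ with $\varepsilon-\eta<r<\theta(B)$. There are $f_n\in S_{Z^*}$, $n\ge0$, such that the affine $1$-Lipschitz functions $h_n(a)=\sup_{b\in B}f_n(b-a)$ on $A$ satisfy
$$\liminf_n h_n(b)>r\quad\text{for all }b\in B.$$
Indeed, any sequence works if $r<0$. If $r\ge0$, take a suitable sequence from Definition 2.2 and restrict it to $Z$. The restrictions are eventually nonzero, and normalizing them does not decrease $h_n$ on $B$.

After discarding finitely many terms, $h_n(e)\ge r$ for all $n$. The closed convex sets
$$G_n=\{b\in B\mid h_k(b)\ge r\text{ for all }k\ge n\}$$
contain $e$, increase with $n$, and have union $B$.

Since $\|f_n\|=1$, we have $\inf_{B_\eta}h_n=-\eta$. Choose $\tau\in(-\eta,r-\varepsilon)$ and $a_n'\in B_\eta$ with $h_n(a'_n)<\tau$. Then choose $\kappa\in(0,1)$ with $(1-\kappa)\tau+\kappa\operatorname{diam}B<r-\varepsilon$, and put $a_n=(1-\kappa)a_n'+\kappa e$. It follows that
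$$d(a_n,G_n)\ge r-h_n(a_n)>\varepsilon. \tag{2.1}$$

*Step 2: the order.* Let $I_n=[2^{-n},2^{1-n}]$ for $n\ge1$. Put $B(x)=B$ for $x\le0$, $B(x)=G_0$ for $x\ge1$, and
$$B(x)=\operatorname{cl}\big((1-\lambda)G_n+\lambda G_{n-1}\big)\quad\text{for }x=(1+\lambda)2^{-n},\ \lambda\in[0,1].$$
These formulas agree at common endpoints, and $G_{n-1}\subset B(x)\subset G_n$ on $I_n$. The map $B(\cdot)$ is Hausdorff continuous away from $0$. It is continuous at $0$ because $B(x)\subset B$ and each $b\in B$ lies in $B(x)$ for all $x$ near $0$. The bases are uniformly bounded and lie in $A$, so continuity passes to $K(x)=\operatorname{cone}B(x)$. This proves (i).

*Step 3: the selection.* Put $\varphi(x)=-d(x,\mathbb R\setminus I_n)\,a_n$ on $I_n$, and $\varphi(x)=0$ outside $(0,1]$. This function is bounded and Lipschitz with constant $M=\sup_n\|a_n\|$. By (2.1),
$$-\varphi(x)\in K^{(4)\varepsilon}(x)\ \Longrightarrow\ \varphi(x)=0. \tag{2.2}$$
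For $\rho\in(0,1]$, one of the midpoints $x_n=3\cdot2^{-n-1}$ lies in $[\rho/2,\rho]$. If $0\le\delta\le\kappa\rho/6$, then
$$-\varphi(x_n)-\delta e=\frac{(1-\kappa)x_n}{3}\,a'_n+\Big(\frac{\kappa x_n}{3}-\delta\Big)e\in Q^{(4)\eta}\setminus\{0\}.$$
Thus (v) holds with $\beta=\kappa/6$.

*Step 4: the objective.* Define
$$P=\{y\mid\|y-\ell(y)e\|\le\varepsilon\ell(y)\},\qquad T=\{y\mid\|y-\ell(y)e\|\le R\},$$
where $R$ is so large that $\varphi(\mathbb R)\subset T$. The closed convex cone $P$ is contained in every $K^{(4)\varepsilon}(x)$, and $e+\nu D_Y\subset P$ for some $\nu>0$. Also, $T+\mathbb Re=T$. Put
$$F(x)=(\varphi(x)+P)\cap T.$$
This map has closed graph, and $\varphi$ is a selection of it.

Suppose that $\varphi(x)+p=-k$ with $p\in P$ and $k\in K^{(4)\varepsilon}(x)$. Then $\varphi(x)=0$ by (2.2), and $k=0$ by pointedness. This proves (ii). For $L=M/\nu$ we have $\varphi(x)-\varphi(z)+L|x-z|e\in P$, which gives (iii).

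For (iv), let $S=F(V)+\rho e=(\varphi(V)+\rho e+P)\cap T$. Since $\varphi(V)$ is compact, $S$ is weakly closed and $\ell$ is bounded below on it. Moreover, $\rho e\in S$, and $0\notin S$ by (ii). Let a net $\lambda_is_i$, with $\lambda_i\ge0$ and $s_i\in S$, converge weakly to $y$. We may assume that $\lambda_i\to\lambda\in[0,\infty]$.

If $\lambda=\infty$, then $s_i\to0$ weakly, which is impossible. If $0<\lambda<\infty$, then $y/\lambda\in S$. If $\lambda=0$, the inclusion $S\subset T$ gives $y=\ell(y)e$, and the lower bound on $\ell$ gives $\ell(y)\ge0$. In both possible cases, $y\in\operatorname{cone}S$. $\square$

**Remark 2.1.** (i) The two results give
$$\inf\{\varepsilon>0\mid(\mathrm C_{\varepsilon,\eta})\text{ holds}\}=\eta+\theta(B)\qquad(\eta\ge0).$$
We make no assertion about the case $\varepsilon-\eta=\theta(B)$.

(ii) The maps in Theorem 2.1 satisfy assumptions (i)-(iv) of [1, Theorem 5.1]. Imposing those assumptions therefore does not lower the threshold.

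(iii) For $\eta=0$, the linear order in Theorem 2.1 (v) is the largest that (1.1) allows. Indeed, suppose that $F(x)-\bar y+\delta e$ meets $-Q$ and that $\delta>L\|x-\bar x\|$. Then (1.1) with $z=\bar x$, together with $Q\subset K(\bar x)$, shows that $F(\bar x)-\bar y$ meets $-K(\bar x)\setminus\{0\}$. This contradicts nondomination.

## 3. The Threshold and the Noncompactness of the Base

In this section, $B$ is any nonempty bounded closed convex subset of $Y$. Its inner Hausdorff measure of noncompactness is
$$\chi(B)=\inf\{r>0\mid B\subset S+rD_Y\text{ for some finite }S\subset B\}.$$

We use three elementary facts.

(a) If $t>\theta(B)$ and $(f_n)\subset D_{Y^*}$, then some $b\in B$ satisfies $h_{f_n}(b)<t$ for infinitely many $n$.

(b) If $(g_n)\subset D_{Y^*}$ is weak\* null, then $\liminf_n\sigma(g_n)\le\theta(B)$.

(c) If $0<r<\chi(B)$ and $S\subset B$ is nonempty and finite, then some $f\in D_{Y^*}$ satisfies $h_f>r$ on $S$.

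The first two follow from Definition 2.2. For (c), the compactness of $\operatorname{conv}S\subset B$ yields $b\in B$ with $d(b,\operatorname{conv}S)>r$, and we separate $b$ from $\operatorname{conv}S$.

**Lemma 3.1.** *Let $0<r<\chi(B)$ and $t>\theta(B)$. There are $(f_n)\subset D_{Y^*}$ and $(b_m)\subset B$ such that $(\sigma(f_n))$ converges and*
$$h_{f_n}(b_m)<t\ \text{ for }n\le m,\qquad h_{f_n}(b_m)>r\ \text{ for }n>m. \tag{3.1}$$

*Proof.* Start with a singleton $S_0\subset B$. Given a finite set $S_{n-1}\subset B$, use (c) to choose $p_n\in D_{Y^*}$ with $h_{p_n}>r$ on $S_{n-1}$. For each $J\subset\{1,\dots,n\}$, choose one point of
$$\{b\in B\mid h_{p_j}(b)<t\text{ for all }j\in J\}$$
whenever this set is nonempty. Add these points to $S_{n-1}$ to obtain $S_n$.

By (a), there are $b\in B$ and $k_1<k_2<\cdots$ with $h_{p_{k_n}}(b)<t$ for all $n$. We may assume that $\sigma(p_{k_n})$ converges. Put $f_n=p_{k_n}$, and let $b_m\in S_{k_m}$ be the point chosen at step $k_m$ for $J=\{k_1,\dots,k_m\}$. Then (3.1) holds. $\square$

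A *convex block sequence* of $(f_n)$ is a sequence $u_n\in\operatorname{conv}\{f_k\mid k\in J_n\}$, where the sets $J_n$ are finite and $\max J_n<\min J_{n+1}$.

**Lemma 3.2.** *Let $(f_n)\subset D_{Y^*}$ and $\beta>0$. Suppose that every convex block sequence $(u_n)$ of $(f_n)$ admits $b\in B$ with*
$$\limsup_nu_n(b)-\liminf_nu_n(b)\ge\beta. \tag{3.2}$$
*Then $\theta(B)\ge\beta/2$, and $B$ is not weakly precompact.*

*Proof.* Put $\Sigma_k=\{-1,1\}^k$ and $M_\emptyset=\mathbb N$. We construct points $w_k\in B$ and, for $s\in\Sigma_k$, infinite sets $M_s\subset\mathbb N$ and numbers $\alpha_s$, such that $M_{(s,\pm1)}\subset M_s$ and
$$\lim_{n\in M_s}f_n(w_k)=\alpha_s\quad(s\in\Sigma_k),\qquad2^{-k}\sum_{s\in\Sigma_k}s_k\alpha_s\ge\frac\beta2. \tag{3.3}$$

Suppose that level $k-1$ is constructed. Choose $n(s,j)\in M_s$, for $s\in\Sigma_{k-1}$ and $j\in\mathbb N$, with $\max_sn(s,j)<\min_sn(s,j+1)$. The averages
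$$u_j=2^{1-k}\sum_{s\in\Sigma_{k-1}}f_{n(s,j)}$$
form a convex block sequence. Let $w_k$ be a point given by (3.2). Take infinite sets $N_1$ and $N_{-1}$ along which $u_j(w_k)$ tends to its upper and lower limit, respectively. Thin them so that each sequence $(f_{n(s,j)}(w_k))_j$ converges along each of them. The sets $M_{(s,i)}=\{n(s,j)\mid j\in N_i\}$ then satisfy (3.3).

For each $s$, let $\phi_s$ be a weak\* cluster point of $(f_n)_{n\in M_s}$. For $k\le m$, put
$$g_{k,m}=2^{-m}\sum_{s\in\Sigma_m}s_k\phi_s\in D_{Y^*}.$$
Since $\phi_s(w_k)=\alpha_{(s_1,\dots,s_k)}$, we have $g_{k,m}(w_k)\ge\beta/2$. Let $\pi_m$ be the average of the Dirac measures at the points $\phi_s$, $s\in\Sigma_m$. The functions $s\mapsto s_k$ are orthonormal for the uniform probability on $\Sigma_m$, so Bessel's inequality gives
$$\sum_{k\le m}g_{k,m}(y)^2\le\int\phi(y)^2\,d\pi_m(\phi)\qquad(y\in Y).$$

Take weak\* limits in $m$ along one free ultrafilter. We obtain $g_k\in D_{Y^*}$ and a Radon probability $\pi$ on $(D_{Y^*},w^*)$ with
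$$g_k(w_k)\ge\frac\beta2,\qquad\sum_{k=1}^\infty g_k(y)^2\le\int\phi(y)^2\,d\pi(\phi)\qquad(y\in Y). \tag{3.4}$$
In particular, $(g_k)$ is weak\* null, and (b) gives $\theta(B)\ge\beta/2$.

Suppose that a subsequence $(w_{k_j})$ is weakly Cauchy. By dominated convergence, the functions $\phi\mapsto\phi(w_{k_j})$ converge in $L_2(\pi)$. By (3.4), the vectors $(g_k(w_{k_j}))_{k\ge1}$ then converge in $\ell_2$ as $j\to\infty$. This forces $g_{k_j}(w_{k_j})\to0$, contrary to (3.4). $\square$

**Theorem 3.1.** *Let $B$ be a nonempty bounded closed convex subset of a Banach space $Y$. Then $\theta(B)\le\chi(B)\le c\,\theta(B)$, where one can take*

*(i) $c=1$ if $B$ is separable or weakly compact, in particular if $Y$ is separable or reflexive;*

*(ii) $c=2$ if $Y$ is Asplund;*

*(iii) $c=3$ if $B$ is weakly precompact, in particular if $Y$ does not contain $\ell_1$;*

*(iv) $c=5$ in general.*

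*Proof.* Suppose that $B\subset S+rD_Y$ with $S\subset B$ finite. For each $f\in D_{Y^*}$, some $b\in S$ satisfies $h_f(b)\le r$. Along any sequence of functionals, one such $b$ occurs infinitely often. Hence $\theta(B)\le\chi(B)$.

For the other inequality, assume that $\chi(B)>0$. Fix $0<r<\chi(B)$ and $t>\theta(B)$. It suffices to prove that $r\le ct$.

(i) If $B$ is separable, use (c) to choose $f_n$ with $h_{f_n}>r$ on the first $n$ terms of a dense sequence in $B$. These functions are $1$-Lipschitz, so $\liminf_nh_{f_n}\ge r$ on $B$. Thus $r\le\theta(B)$.

If $B$ is weakly compact, take the sequences of Lemma 3.1 and a weak cluster point $b$ of $(b_m)$. The first part of (3.1) gives $h_{f_n}(b)\le t$ for all $n$. By Mazur's theorem, $b$ is a norm limit of convex combinations of the $b_m$. The second part of (3.1) therefore gives $\liminf_nh_{f_n}(b)\ge r$. Hence $r\le t$.

(ii) Using (c), choose inductively $f_n\in D_{Y^*}$ and $b_n\in B$ such that $h_{f_n}(b_m)>r$ for $m<n$ and $h_{f_n}(b_n)\to0$. Pass to a subsequence along which $(f_n)$ converges weak\* and $(\sigma(f_n))$ converges. Then $g_n=(f_n-f_{n+1})/2$ is weak\* null, and
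$$2g_n(b_n)=\sigma(f_n)-\sigma(f_{n+1})+h_{f_{n+1}}(b_n)-h_{f_n}(b_n)\ge r-o(1).$$
By (b), $r\le2\theta(B)$.

(iii) and (iv) Take the sequences of Lemma 3.1. Let $(u_n)$ be any convex block sequence of $(f_n)$, with index sets $J_n$, and put $v_n=(u_n-u_{n+1})/2\in D_{Y^*}$. For $m=\max J_n$, relation (3.1) gives
$$f_k(b_m)>\sigma(f_k)-t\quad(k\in J_n),\qquad f_k(b_m)<\sigma(f_k)-r\quad(k\in J_{n+1}).$$
As $\sigma(f_k)$ converges, it follows that $\liminf_n\sigma(v_n)\ge(r-t)/2$. By (a), some $b\in B$ satisfies $\limsup_nv_n(b)\ge(r-t)/2-t$. Therefore
$$\limsup_nu_n(b)-\liminf_nu_n(b)\ge r-3t.$$

If $r\le3t$, both assertions hold. Otherwise, Lemma 3.2 applies with $\beta=r-3t$. Then $B$ is not weakly precompact, which proves (iii), and $r\le3t+2\theta(B)\le5t$, which proves (iv). $\square$

Combining this theorem with Proposition 2.1 and Theorem 2.1 gives the following statement.

**Corollary 3.1.** *In the setting of Section 2, let $c$ be a constant given by Theorem 3.1. Then $(\mathrm C_{\varepsilon,\eta})$ holds if $\varepsilon-\eta>\chi(B)$, and it fails if $\varepsilon-\eta<\chi(B)/c$. In particular, $(\mathrm C_{\varepsilon,0})$ holds for every $\varepsilon>0$ if and only if $B$ is compact.*

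**Example 3.1.** (i) Let $Q$ be the positive cone of $\ell_1$, and let $\ell$ be the sum of the coordinates. The base has diameter $2$, and the distance from the $n$th unit vector to any fixed point of the base tends to $2$. Hence the threshold is $2$.

(ii) Let $E\ne\{0\}$ be a Banach space, $R>0$, and $Y=E\times\mathbb R$ with the maximum norm. Take $\ell(z,\tau)=\tau$ and $Q=\{(z,\tau)\mid\|z\|\le R\tau\}$. The threshold is $0$ if $\dim E<\infty$. Otherwise it is $R$. Indeed, $\chi(B)\le R$, while the Josefson-Nissenzweig theorem provides a weak\* null sequence in $S_{E^*}$, to which (b) applies.

**Remark 3.1.** The selection in Lemma 3.1 follows the usual proofs of the double limit criterion for weak compactness. The tree in Lemma 3.2 adapts the method of Hagler and Johnson [9]; see also [10, 11]. The qualitative fact that $\theta(B)=0$ forces compactness is close to those works and to the Bourgain-Diestel theorem on limited sets [12]. Other quantitative results on limited sets and on measures of noncompactness appear in [13, 14]. The contribution of Theorem 3.1 lies in its constants, whose optimality we prove next.

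## 4. Optimality of the Constants

Let $\Gamma=[0,\omega_1)$ be the set of countable ordinals. We identify $\ell_\infty(\Gamma)$ with $C(\beta\Gamma)$, where $\beta\Gamma$ is the space of ultrafilters on $\Gamma$. Its dual consists of the bounded finitely additive measures on $\Gamma$, and we write $\mu(S)=\mu(1_S)$. The word "almost" will mean "up to a finite set".

We need three known results.

* **Rosenthal's lemma** (see [7, Chapter VII]). Let $(\mu_n)\subset\ell_\infty(\Gamma)^*$ be bounded, let $H_n\subset\Gamma$ be pairwise disjoint, and let $\delta>0$. There is an infinite $M\subset\mathbb N$ such that $|\mu_n|\big(\bigcup_{j\in M\setminus\{n\}}H_j\big)<\delta$ for all $n\in M$.
* **A consequence of the base matrix theorem** [15]. There is a family of infinite subsets of $\mathbb N$ such that every infinite set almost contains a member, and any two members are almost disjoint or comparable by almost inclusion.
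* **Convex hulls** (see [16]). The absolutely convex hull of a weakly precompact set is weakly precompact.

Take a maximal almost disjoint family of countably infinite subsets of $\Gamma$. Put a copy of the family from [15] on each of its members, and close the resulting collection under removal of finite sets. This yields a family $\mathcal T$ of countably infinite subsets of $\Gamma$. Every infinite subset of $\Gamma$ contains a member of $\mathcal T$, and any two members are almost disjoint or comparable by almost inclusion.

Consider the following families of subsets of $\Gamma$:
$$\begin{aligned}
\mathcal P&=\{S\mid S\text{ has at most one point}\}, &\mathcal I&=\{\emptyset\}\cup\{[0,\alpha]\mid\alpha\in\Gamma\},\\
\mathcal R&=\mathcal I\cup\mathcal T\cup\{S\mid S\text{ is finite}\}, &\mathcal C&=\{S\mid S\text{ is at most countable}\}.
\end{aligned}$$
Any countably many members of $\mathcal C$ are contained in one member of $\mathcal I$. The next lemmas show that, against a sequence of measures, a sequence in $\mathcal P$ can be replaced by one member of $\mathcal R$, and a sequence in $\mathcal R$ by one member of $\mathcal C$.

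**Lemma 4.1.** *Every sequence $(R_n)\subset\mathcal R$ has a subsequence whose indicators converge pointwise on $\beta\Gamma$. Consequently, $\{1_R\mid R\in\mathcal R\}$ is weakly precompact.*

*Proof.* The union of the $R_n$ is countable, so we may assume convergence at each point of $\Gamma$. We may also assume that all the $R_n$ belong to the same one of the three families defining $\mathcal R$. By Ramsey's theorem, a subsequence is pairwise almost disjoint or monotone under almost inclusion. In either case, its membership in any free ultrafilter is eventually constant. This proves the first assertion, and the second follows by dominated convergence. $\square$

**Lemma 4.2.** *Let $(\mu_n)\subset\ell_\infty(\Gamma)^*$ satisfy $\sup_n\sum_{\gamma\in\Gamma}|\mu_n(\{\gamma\})|<\infty$. For every $(P_n)\subset\mathcal P$ and $\delta>0$, there is $R\in\mathcal R$ such that $|\mu_n(R)-\mu_n(P_n)|<\delta$ for infinitely many $n$.*

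*Proof.* If $(P_n)$ has a constant subsequence, take its value as $R$. Otherwise, we may assume that $P_n=\{\gamma_n\}$ with distinct $\gamma_n$. Put
$$\lambda_n(S)=\sum_{\gamma\in S}\mu_n(\{\gamma\}),\qquad\nu_n=\mu_n-\lambda_n.$$
Rosenthal's lemma, applied to the bounded sequence $(\lambda_n)$, gives an infinite $M$ with $|\lambda_n|(\{\gamma_j\mid j\in M\setminus\{n\}\})<\delta$ for all $n\in M$.

The set $\{\gamma_j\mid j\in M\}$ has an uncountable almost disjoint family of infinite subsets. By shrinking these subsets, we may take them in $\mathcal T$. Each $\nu_n$ has finite variation and vanishes on finite sets, so it is nonzero on at most countably many of them. Hence one of them, say $R$, satisfies $\nu_n(R)=0$ for all $n$. For each of the infinitely many $n$ with $\gamma_n\in R$,
$$|\mu_n(R)-\mu_n(P_n)|=|\lambda_n(R\setminus\{\gamma_n\})|<\delta.\qquad\square$$

**Lemma 4.3.** *Let $(\mu_n)\subset\ell_\infty(\Gamma)^*$ be bounded. For every $(R_n)\subset\mathcal R$ and $\delta>0$, there is $C\in\mathcal C$ such that $|\mu_n(C)-\mu_n(R_n)|<2\delta$ for infinitely many $n$.*

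*Proof.* By Lemma 4.1, we may assume that $(1_{R_n})$ converges pointwise on $\beta\Gamma$. By a diagonal argument, we may also assume that $|\mu_n|(S)$ converges for each $S$ in the countable algebra generated by the $R_n$. The limit is $\nu(S)$, where $\nu\ge0$ is a weak\* cluster point of $(|\mu_n|)$.

Dominated convergence on $\beta\Gamma$ gives $\nu(R_n\triangle R_m)\to0$ as $n,m\to\infty$. Pass to a further subsequence with $\sum_n\nu(R_n\triangle R_{n+1})<\delta$. Every finite union of the sets $R_n\triangle R_1$ then has $\nu$-measure less than $\delta$. We can therefore choose $n_1<n_2<\cdots$ inductively so that
$$|\mu_{n_k}|(U_k)<\delta,\quad\text{where }U_k=\bigcup_{j<k}(R_{n_j}\triangle R_1).$$

The sets $H_k=(R_{n_k}\triangle R_1)\setminus U_k$ are pairwise disjoint. Let $M$ be given by Rosenthal's lemma for $(\mu_{n_k})$, $(H_k)$ and $\delta$, and put $C=R_1\triangle\bigcup_{j\in M}H_j$. For $k\in M$,
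$$C\triangle R_{n_k}\subset U_k\cup\bigcup_{j\in M\setminus\{k\}}H_j,$$
whence $|\mu_{n_k}|(C\triangle R_{n_k})<2\delta$. $\square$

**Theorem 4.1.** *For each $c\in\{2,3,5\}$, there is a Banach space $Y_c$ containing a cone with a bounded closed convex base $B$, lying in a closed hyperplane that misses the origin, such that*
$$\theta(B)=1\quad\text{and}\quad\chi(B)=c.$$
*The space $Y_2$ is Asplund, and $Y_3$ does not contain $\ell_1$.*

*Proof.* We construct a Banach space $E_c\subset\ell_\infty(\Gamma)$ of the required type, whose norm dominates $\|\cdot\|_\infty$, and a bounded closed convex set $G_c\subset E_c$ with $\theta(G_c)\le1$ and $\chi(G_c)\ge c$. Theorem 3.1 turns both inequalities into equalities. It then suffices to take $Y_c=E_c\times\mathbb R$ with the maximum norm and $B=G_c\times\{1\}$.

Write $[\mathcal F]=\operatorname{conv}\{1_S\mid S\in\mathcal F\}$. The sets are
$$G_2=\operatorname{cl}\big(2[\mathcal I]\big),\qquad G_3=\operatorname{cl}\big([\mathcal P]+2[\mathcal R]\big),\qquad G_5=\operatorname{cl}\big([\mathcal P]+2[\mathcal R]+2[\mathcal C]\big),$$
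with closures taken in the spaces $E_c$ specified below. All their elements have countable support. Thus any finite subset of $G_c$ vanishes at some $\gamma\in\Gamma$, while $G_c$ contains a function equal to $c$ at $\gamma$. This gives $\chi(G_c)\ge c$. It remains to define the spaces and bound $\theta(G_c)$.

*The case $c=2$.* Let $E_2$ be the closed linear span of $[\mathcal I]$ in $\ell_\infty(\Gamma)$. It embeds isometrically in $C([0,\omega_1])$, so it is Asplund.

Given $(f_n)\subset D_{E_2^*}$, choose $I_n\in\mathcal I$ with $\sigma(f_n)<2f_n(1_{I_n})+1/n$. Take $I\in\mathcal I$ containing all the $I_n$. Then $1_I\in G_2$ and $\|2\cdot1_{I_n}-1_I\|_\infty\le1$. Hence $h_{f_n}(1_I)<1+1/n$, and $\theta(G_2)\le1$.

*The case $c=5$.* Let $E_5=\ell_\infty(\Gamma)$. Fix $(\mu_n)\subset D_{E_5^*}$ and $\delta>0$. Choose $P_n\in\mathcal P$, $R_n\in\mathcal R$ and $C_n\in\mathcal C$ with
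$$\sigma(\mu_n)<\mu_n(P_n)+2\mu_n(R_n)+2\mu_n(C_n)+\delta.$$
Take $I\in\mathcal I$ containing all the $C_n$. Since $\|2\cdot1_{C_n}-1_I\|_\infty\le1$, we have $2\mu_n(C_n)\le\mu_n(I)+1$.

Apply Lemma 4.2, and then Lemma 4.3 along the resulting subsequence. We obtain $R\in\mathcal R$ and $C\in\mathcal C$ such that, for infinitely many $n$,
$$\mu_n(P_n)<\mu_n(R)+\delta\quad\text{and}\quad\mu_n(R_n)<\mu_n(C)+2\delta.$$
The point $b=(1_R+1_I)+2\cdot1_C$ belongs to $G_5$, because $0\in[\mathcal P]$ and $1_R+1_I\in2[\mathcal R]$. For these $n$ we have $\sigma(\mu_n)<\mu_n(b)+1+6\delta$. Therefore $\theta(G_5)\le1$.

*The case $c=3$.* Let $W$ be the absolutely convex hull of
$$\{2\cdot1_R-1_I\mid R\in\mathcal R,\ I\in\mathcal I,\ R\subset I\}.$$
This set lies in $D_{\ell_\infty(\Gamma)}$. It is weakly precompact by Lemma 4.1 and the quoted result on convex hulls. It contains every $1_I$ with $I\in\mathcal I$ and hence, by averaging, every $1_R$ with $R\in\mathcal R$.

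We use the construction of Davis, Figiel, Johnson and Pełczyński. Let $q_n$ be the Minkowski functional of $2^nW+2^{-n}D_{\ell_\infty(\Gamma)}$, and put
$$q=\Big(\sum_{n\ge1}q_n^2\Big)^{1/2},\qquad E_3=\{y\in\ell_\infty(\Gamma)\mid q(y)<\infty\}.$$
By [17, Lemma 1], $(E_3,q)$ is a Banach space, $q\le1$ on $W$, the inclusion $j:E_3\to\ell_\infty(\Gamma)$ is continuous, and $j^{**}$ is injective. The last property means that the restrictions of elements of $\ell_\infty(\Gamma)^*$ are norm dense in $E_3^*$. Give $E_3$ the equivalent norm $\max\{q,\|\cdot\|_\infty\}$. Then
$$W\subset D_{E_3}\subset2^{n+1}W+2^{1-n}D_{\ell_\infty(\Gamma)}\qquad(n\ge1).$$
By the second inclusion and a diagonal argument, every sequence in $D_{E_3}$ has a subsequence that is weakly Cauchy in $\ell_\infty(\Gamma)$. By the density of the restrictions, it is weakly Cauchy in $E_3$. Thus $E_3$ does not contain $\ell_1$.

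The same density shows that, to estimate $\theta(G_3)$, it suffices to consider sequences $(\mu_n)\subset\ell_\infty(\Gamma)^*$ whose restrictions lie in $D_{E_3^*}$. For such a sequence, $|\mu_n(S)|\le1$ for all finite $S$. Hence $\sum_\gamma|\mu_n(\{\gamma\})|\le2$, and Lemma 4.2 applies.

Fix $\delta>0$, and choose $P_n\in\mathcal P$ and $R_n\in\mathcal R$ with
$$\sigma(\mu_n)<\mu_n(P_n)+2\mu_n(R_n)+\delta.$$
Take $I\in\mathcal I$ containing all the $R_n$. Since $2\cdot1_{R_n}-1_I\in W$, we have $2\mu_n(R_n)\le\mu_n(I)+1$. With $R$ given by Lemma 4.2, the point $b=1_R+1_I\in G_3$ satisfies $\sigma(\mu_n)<\mu_n(b)+1+2\delta$ for infinitely many $n$. Therefore $\theta(G_3)\le1$. $\square$

**Remark 4.1.** (i) For the cone in $Y_5$, property $(\mathrm C_{\varepsilon,0})$ holds for every $\varepsilon>1$, although no compact subset of the base approximates the whole base within a distance smaller than $5$. For this cone, an argument based on finite approximation of the base overestimates the required enlargement by a factor of five. By Theorem 3.1, no larger factor can occur.

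(ii) Families of almost disjoint or almost nested sets were used by Haydon [18] to obtain weakly precompact sets on which sequential compactness of the dual ball fails. Lemma 4.2 and the use of interpolation in the case $c=3$ are in the spirit of Schlumprecht's space that does not contain $\ell_1$ and has noncompact closed limited sets [19]. The exact ratios above come from combining these ideas with the initial segments of $\omega_1$ and the weights $1,2,2$.
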